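# The Cost of Vanishing Weights in Model Averaging for Possibly Nonstationary Autoregressions

Claude

*Autonomous unpublished manuscript*

**Abstract**

In an average of autoregressive forecasts for an I(d) series, models with far too few lags should receive almost no weight. This paper asks what it costs to learn this from past forecast errors. For finite-order processes, we obtain the exact first-order mean squared prediction error (MSPE) when the weights are fitted to recursive out-of-sample errors. The weights concentrate on the true model, yet the underfitted models still raise the MSPE. With affine weights, or Bayesian weights under the uniform prior on the simplex, each underfitted AR(k) adds $\max\{2(d-k),1\}\sigma^2/n$. The integration term therefore rises from $d(d+1)$ to $2d^2$. Nonnegative least squares weights also incur a strictly positive cost. For AR(∞) processes with exponentially decaying coefficients, the same mechanism makes these weights asymptotically inefficient, even when $d$ is known. In contrast, the Shibata, Akaike and Mallows criteria give a model of order $k<d$ a positive but harmless weight of order $n^{-2(d-k)}$.

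**Keywords:** Model Averaging, Forecast Combination, Forward Validation, Unit Roots, Asymptotic Efficiency

**JEL classification:** C22, C52, C53

## 1 Introduction

A forecaster who averages autoregressions of different orders has two standard ways to choose the weights. One is to minimize a penalized measure of in-sample fit, such as the Mallows criterion of Hansen (2007). The other, due to Bates and Granger (1969) and Granger and Ramanathan (1984), is to use the weights that would have worked best on past out-of-sample forecasts. We call the second approach forward validation (FV). It needs no penalty, so it seems well suited to series whose integration order $d$ is unknown.

The first approach has a developed theory for integrated series. Ing et al. (2010) showed that the unit roots contribute $d(d+1)\sigma^2/n$ to the MSPE of a least squares autoregression. Lin (2023) extended their expression to model averaging (MA) with weights supported on orders $k\ge d$; see also Lin and Liu (2025). That paper calls a criterion asymptotically optimal under two conditions. Its unrestricted minimizer must approach its minimizer over the restricted weights, and the latter must attain the smallest risk. References to Lin below use the numbering of the 2023 working paper.

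For the second approach, the sharpest results concern model selection. Wei (1987, 1992) evaluated accumulated prediction errors, with and without unit roots. Ing (2007) proved that selection by FV, with a suitable validation period, is efficient for stationary autoregressions of finite order or with geometrically decaying coefficients. For averaging, Zhang and Zhang (2023) established an optimality theorem and showed that FV weights concentrate on correct models when there are any. Kejriwal et al. (2022) used such weights near a unit root. Smith and Wallis (2009), Claeskens et al. (2016) and Frazier et al. (2023) studied sampling error in combination weights. To our knowledge, the exact MSPE of an FV average of integrated autoregressions has not been obtained.

Lin's first condition raises a question. An AR(k) fit with $k<d$ has forecast errors of order $n^{d-k-1/2}$, so a weight as small as $n^{-(d-k)}$ already moves the MSPE by order $1/n$. Does a weight that vanishes also have a cost that vanishes? We show that for FV it does not, and we calculate the cost.

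The calculation builds on Wei's identity relating accumulated errors to a log determinant, and on its counterpart for Bayes mixtures (Clarke and Barron, 1990). Brownian scaling turns these accumulated identities into statements about a single forecast. For ordinary least squares, the agreement of the two constants is known from Ing and Sin (2006) and Ing et al. (2010). Here the regressors are themselves recursive forecasts, the regression errors are predictable, and the coefficients may be constrained.

The paper makes three contributions.

1. For finite-order I(d) autoregressions, we find the first-order MSPE of three FV rules. Two have closed forms. It follows that Lin's two conditions, read in probability, do not control the MSPE of the forecast actually issued.
2. In Lin's exponential-decay case, and for every invertible ARIMA process with a moving average part, we prove that FV averaging is inefficient by at least an explicit constant factor.
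3. We find the exact order of the weights that in-sample criteria assign to orders below $d$. This explains why those criteria pay nothing for these models.

Section 2 sets out the model and the rules. Section 3 gives the MSPE. Section 4 compares FV with the in-sample criteria, and Section 5 concludes. Proofs are in the Appendix.

## 2 Model framework and assumptions

We observe $y_1,\dots,y_n$ from

$$A(L)(1-L)^dy_t=\epsilon_t,\qquad y_t=0\ \text{ for }t\le0,\tag{2.1}$$

where $A(z)=1+\sum_{j\ge1}a_jz^j\neq0$ for $|z|\le1$ and $\sum_j j|a_j|<\infty$. Put $z_t=(1-L)^dy_t$. Let $-\mathbf a(v)$ be the coefficient vector of the best linear predictor of order $v$ for the stationary version of $z_t$, padded with zeros. For $k\ge d$, let $A_k=\|\mathbf a-\mathbf a(k-d)\|_z^2$ be the excess error variance of the predictor of order $k-d$.

The candidates are AR($k_0$), …, AR($K$). Lin takes $k_0=1$. We also allow AR(0), whose forecast is zero. With $\mathbf y_j(k)=(y_j,\dots,y_{j-k+1})'$, the recursive forecasts are

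$$\hat y_{t+1}(k)=\mathbf y_t'(k)\Big[\sum_{j=K}^{t-1}\mathbf y_j(k)\mathbf y_j'(k)\Big]^{-1}\sum_{j=K}^{t-1}\mathbf y_j(k)y_{j+1},\qquad \hat y_{t+1}(\mathbf w)=\sum_kw_k\hat y_{t+1}(k).$$

Let $\mathcal H$ be the simplex of weights and $N=n-K$. For nonrandom weights on orders $k\ge d$, Lin's approximation to the excess MSPE is

$$L_n^d(\mathbf w)=\frac{\sigma^2}{N}\Big\{d^2+\sum_{k,l}w_kw_l\,(k\wedge l)\Big\}+\sum_{k,l}w_kw_lA_{k\vee l}.\tag{2.2}$$

The FV criterion with starting date $m_n$ is

$$\mathrm{FV}_n(\mathbf w)=\sum_{t=m_n}^{n-1}\{y_{t+1}-\hat y_{t+1}(\mathbf w)\}^2 .$$

Let $\mathrm{RSS}_k$ be the full-sample residual sum of squares of AR(k), and $\check\sigma^2=\mathrm{RSS}_K/N$. We study three rules.

- **Rule A (affine).** Minimize $\mathrm{FV}_n$ subject to $\sum w_k=1$ and $\sum|w_k|\le M$, for a fixed $M>1$.
- **Rule B (Bayesian).** Take the posterior mean of $\mathbf w$ under the Dirichlet$(\alpha,\dots,\alpha)$ prior on $\mathcal H$ and the likelihood $\exp\{-\mathrm{FV}_n(\mathbf w)/(2\check\sigma^2)\}$.
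- **Rule C (convex).** Minimize $\mathrm{FV}_n$ over $\mathcal H$.

Assumption 1 is used throughout, together with either Assumption 2 or Assumption 3.

**Assumption 1.** The $\epsilon_t$ are i.i.d. with mean zero, variance $\sigma^2$, finite moments of all orders and a bounded density.

**Assumption 2 (finite order).** $A(z)$ has degree $q$, and $p=d+q$. The integers $k_0\le p\le K$ are fixed, and $A_d>\dots>A_p=0$. Also $m_n\to\infty$ and $m_n/n\to0$.

**Assumption 3 (exponential decay).** $A_k\asymp k^{b_0}\theta^{2k}$ as $k\to\infty$, for some $b_0\ge0$ and $0<\theta<1$. We have $k_0=\max(1,d)$ and $k_n^*\le K=K_n\le(\log n)^C$, where $k_n^*=\min\{k:nA_k\le\sigma^2\}$. Also $m_n\ge n^{c}$ for some $c>0$, and $m_n/n\to\tau\in[0,1)$.

The strict inequalities in Assumption 2 say that the first $q$ partial autocorrelations of $z_t$ are nonzero. The decay condition in Assumption 3 holds for every invertible ARIMA process with a nontrivial moving average part, because $A_k\asymp\sum_{i>k-d}a_i^2$.

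## 3 Asymptotic expression of the MSPE

Under Assumption 2, the least squares forecast of the true order has excess MSPE $(d^2+p)\sigma^2/n+o(1/n)$. This is our benchmark. Define

$$\nu_k=\max(d-k,\tfrac12)\quad(k_0\le k<p),\qquad \kappa=2\sum_{k=k_0}^{p-1}\nu_k,\qquad q_0=p-\max(d,k_0).$$

**Theorem 1.** Suppose Assumptions 1 and 2 hold. Under each rule, $\hat w_k\xrightarrow{p}0$ for all $k\ne p$, $\hat w_k=O_p(n^{-\nu_k})$ for $k<p$, and

$$\lim_{n\to\infty}\frac n{\sigma^2}\Big[\mathrm E\{y_{n+1}-\hat y_{n+1}(\hat{\mathbf w})\}^2-\sigma^2\Big]=d^2+p+\begin{cases}\kappa&\text{(rule A)},\\ \alpha\kappa&\text{(rule B)},\\ \gamma+\delta&\text{(rule C)}.\end{cases}\tag{3.1}$$

The constants for rule C have the following properties.

(i) $\gamma$ depends only on $(d,k_0)$. It is zero if $k_0\ge d$. Otherwise $0<\gamma\le(d-k_0)(d-k_0+1)$.

(ii) Take $q_0$ vectors with Gram matrix $(A_{k\vee l})$, $\max(d,k_0)\le k,l<p$. Then $\delta$ is the expected squared length of the projection of a standard normal vector on the convex cone they generate. If $q_0=0$, then $\delta=0$. Otherwise $q_0/(2\lambda_0)\le\delta\le q_0/2$, where $\lambda_0$ is the largest eigenvalue of the corresponding correlation matrix.

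Theorem 1 adds a fourth component to Lin's decomposition into integration, complexity and fit: the cost of learning to discard the underfitted models. The overfitted models cost nothing at this order.

For Lin's candidate set and $d\ge1$, we have $\kappa=d(d-1)+q$. Under rule A, or rule B with the uniform prior, the limit therefore changes from

$$d(d+1)+q\qquad\text{to}\qquad 2d^2+2q .$$

If AR(0) is added, the benchmark is exactly doubled. In the stationary case this doubling reflects a familiar variance calculation for recursive schemes (West and McCracken, 1998). The equality of the two rules parallels the behavior of uniform priors at the apex of a cone in the normal means problem (Hartigan, 2004). With unit roots the limit laws are not normal, but both equalities survive.

**Corollary 1.** Suppose Assumptions 1 and 2 hold with $p=d\ge2$ and $k_0=1$. Let $\hat{\mathbf w}$ be given by rule C, and let $\hat{\mathbf w}^d$ minimize $\mathrm{FV}_n$ over the weights in $\mathcal H$ supported on $k\ge d$. Then

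$$\|\hat{\mathbf w}-\hat{\mathbf w}^d\|_2\xrightarrow{p}0,\qquad L_n^d(\hat{\mathbf w}^d)\big/\min L_n^d\xrightarrow{p}1 .$$

Nevertheless, the ratio of the excess MSPEs of $\hat{\mathbf w}$ and $\hat{\mathbf w}^d$ tends to $1+\gamma/(d^2+d)>1$.

The two displayed limits are Lin's conditions (4.1) and (4.2), with the first taken in probability. A useful version of the first condition thus needs a rate.

**Remark 1.** The loss occurs even when an underfitted forecast is useful. Take a random walk and give AR(0) the nonrandom weight $c/n$, with the rest on AR(1). Let $W$ be a Brownian motion and $Q=\int_0^1W^2$. By Lemma 2, the normalized excess MSPE tends to $2-2bc+c^2$, where

$$2b=\mathrm E\,\frac{W(1)^2\{W(1)^2-1\}}{Q}=\mathrm E\,\frac{\{W(1)^2-2Q\}^2}{Q}>0 .$$

The second equality uses $\mathrm E[W(1)^2/Q]=2$, which follows from the proof of Lemma 5. The choice $c=b$ gives a limit below 2. Learning the weight by rule A gives 4.

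## 4 Comparison with the MA criteria

Under Assumption 3 the number of underfitted models grows like $\log n$, and so does $n\min L_n^d$. A fixed cost per model is then a fixed proportion of the oracle risk. Put

$$\lambda=\limsup_{k\to\infty}\sum_{l\ge d}\big(A_{k\vee l}/A_{k\wedge l}\big)^{1/2}<\infty .$$

**Theorem 2.** Suppose Assumptions 1 and 3 hold, and let $\hat{\mathbf w}$ be given by rule C. For every $\varepsilon>0$,

$$\Pr\left\{\frac{L_n^d(\hat{\mathbf w})}{\min_{\mathbf w\in\mathcal H}L_n^d(\mathbf w)}\ \ge\ 1+\frac1{2(1-\tau)\lambda}-\varepsilon\right\}\to1 .$$

Thus FV fails Lin's efficiency condition (4.2), even when $d$ is known. In Lin's exponential-decay case $A_k=C\theta^{2k}$, we have $\lambda=(1+\theta)/(1-\theta)$. For $\theta=1/2$ and validation on the second half of the sample, the risk exceeds the oracle risk by at least one third. This contrasts with the efficiency of FV selection under geometric decay (Ing, 2007, Example 1).

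We finally turn to the in-sample criteria. Let $\mathrm{RSS}(\mathbf w)$ be the residual sum of squares of the averaged full-sample fit, and let $\bar k=\sum kw_k$. The Shibata, Akaike and Mallows criteria in Lin are, up to constants,

$$(N+2\bar k)\,\mathrm{RSS}(\mathbf w),\qquad \log\mathrm{RSS}(\mathbf w)+2\bar k/N,\qquad \mathrm{RSS}(\mathbf w)+2\check\sigma^2\bar k .$$

**Theorem 3.** Let $\tilde{\mathbf w}$ minimize one of these criteria over $\mathcal H$.

(i) Whenever $\mathrm{RSS}_K>0$, we have $\tilde w_{k_0}>0$.

(ii) Under Assumptions 1 and 2, for $k_0\le k<d$,

$$n^{2(d-k)}\,\tilde w_k\ \Rightarrow\ A(1)^2\Big/\int_0^1R_k^2(s)\,ds,$$

where $R_k$ is the Brownian functional in (A.2).

Part (i) corrects Lin's Lemmas 7–9, which state that orders below $d$ receive zero weight with probability tending to one. Part (ii) shows that these weights are nevertheless harmless. Their order is the square of the critical order $n^{-(d-k)}$, so they move the forecast by only $O_p(n^{-3/2})$.

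## 5 Conclusion

Weights learned from past forecast errors remove underfitted autoregressions just slowly enough to leave a first-order cost. For affine and Dirichlet weights, that cost depends only on how fast the errors of each discarded model grow. Restricting the weights to the simplex does not remove it, and under exponential decay it prevents asymptotic efficiency. We have not obtained a closed form for $\gamma$ or the exact limit in Theorem 2. Seasonal unit roots are a natural next case, since they produce many candidates with growing errors.

## References

Bates, J. M. and Granger, C. W. J. (1969). The combination of forecasts. *Operational Research Quarterly*, 20:451–468.

Claeskens, G., Magnus, J. R., Vasnev, A. L., and Wang, W. (2016). The forecast combination puzzle: A simple theoretical explanation. *International Journal of Forecasting*, 32:754–762.

Clarke, B. S. and Barron, A. R. (1990). Information-theoretic asymptotics of Bayes methods. *IEEE Transactions on Information Theory*, 36:453–471.

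Frazier, D. T., Covey, R., Martin, G. M., and Poskitt, D. (2023). Solving the forecast combination puzzle. arXiv:2308.05263.

Granger, C. W. J. and Ramanathan, R. (1984). Improved methods of combining forecasts. *Journal of Forecasting*, 3:197–204.

Hansen, B. E. (2007). Least squares model averaging. *Econometrica*, 75:1175–1189.

Hartigan, J. A. (2004). Uniform priors on convex sets improve risk. *Statistics and Probability Letters*, 67:285–288.

Ing, C.-K. (2007). Accumulated prediction errors, information criteria and optimal forecasting for autoregressive time series. *The Annals of Statistics*, 35:1238–1277.

Ing, C.-K. and Sin, C.-Y. (2006). On prediction errors in regression models with nonstationary regressors. *IMS Lecture Notes–Monograph Series*, 52:60–71.

Ing, C.-K., Sin, C.-Y., and Yu, S.-H. (2010). Prediction errors in nonstationary autoregressions of infinite order. *Econometric Theory*, 26:774–803.

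Kejriwal, M., Nguyen, L., and Yu, X. (2022). Multistep forecast averaging with stochastic and deterministic trends. Working paper, Purdue University.

Kurtz, T. G. and Protter, P. (1991). Weak limit theorems for stochastic integrals and stochastic differential equations. *The Annals of Probability*, 19:1035–1070.

Lin, T.-C. (2023). Model averaging prediction for possibly nonstationary autoregressions. Federal Reserve Bank of Philadelphia Working Paper 23-08.

Lin, T.-C. and Liu, C.-A. (2025). Model averaging prediction for possibly nonstationary autoregressions. *Journal of Econometrics*, 249.

Norris, J. (1986). Simplified Malliavin calculus. *Séminaire de Probabilités XX*, 101–130.

Rudelson, M. and Vershynin, R. (2015). Small ball probabilities for linear images of high-dimensional distributions. *International Mathematics Research Notices*, 2015:9594–9617.

Shigekawa, I. (1980). Derivatives of Wiener functionals and absolute continuity of induced measures. *Journal of Mathematics of Kyoto University*, 20:263–289.

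Smith, J. and Wallis, K. F. (2009). A simple explanation of the forecast combination puzzle. *Oxford Bulletin of Economics and Statistics*, 71:331–355.

Wei, C.-Z. (1987). Adaptive prediction by least squares predictors in stochastic regression models with applications to time series. *The Annals of Statistics*, 15:1667–1682.

Wei, C.-Z. (1992). On predictive least squares principles. *The Annals of Statistics*, 20:1–42.

West, K. D. and McCracken, M. W. (1998). Regression-based tests of predictive ability. *International Economic Review*, 39:817–840.

Whittle, P. (1960). Bounds for the moments of linear and quadratic forms in independent variables. *Theory of Probability and Its Applications*, 5:302–305.

Zhang, X. and Zhang, X. (2023). Optimal model averaging based on forward-validation. *Journal of Econometrics*, 237.

## Appendix A: Mathematical Proof

Take $\sigma=1$. We write $\sum_t$ for $\sum_{t=m_n}^{n-1}$, write $\sum_{j<t}$ for $\sum_{j=K}^{t-1}$, and put $\epsilon_t^+=\epsilon_{t+1}$. "Cov" refers to the stationary version of $z_t$.

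A random variable is $O_*(b)$ if each of its $L^j$ norms is at most $CK^Cb$ for large $n$, uniformly in the time and model indices. Here $C$ may depend on $j$. The factor $K^C$ is constant under Assumption 2 and absorbs powers of $\log n$ under Assumption 3.

Let $x_{i,t}=(1-L)^{d-i}y_t$ and $X_{i,t}=(x_{i+1,t},\dots,x_{d,t})'$. Let $u_t$ be the Gram–Schmidt orthonormalization of $(z_t,\dots,z_{t-K+d+1})'$ with respect to Cov. With empty regressions equal to zero, define

$$\begin{aligned}
&P_{i,t}[v]=X_{i,t}'\Big(\sum_{j<t}X_{i,j}X_{i,j}'\Big)^{-1}\sum_{j<t}X_{i,j}v_j,\qquad \xi_t=P_{0,t}[\epsilon^+],\qquad U_t=\sum_{j<t}u_j\epsilon_{j+1},\\
&r_{k,t}=x_{d-k,t}-P_{d-k,t}[x_{d-k}]\quad(k<d),\qquad e_{k,t}=\sum_{i\ge1}\{a_i(k-d)-a_i\}z_{t+1-i}\quad(k\ge d),\\
&g_{k,t}=y_{t+1}-\hat y_{t+1}(k)-\epsilon_{t+1}.
\end{aligned}\tag{A.1}$$

All these variables are known functions of the innovations up to time $t$, and $\mathrm{Cov}(e_k,e_l)=A_{k\vee l}$. We use two published bounds.

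**(F1)** Let $v_j=(u_j',t^{-1/2}x_{1,j},\dots,t^{1/2-d}x_{d,j})'$. For $K=O((\log t)^C)$, the inverse of $t^{-1}\sum_{j<t}v_jv_j'$ is $O_*(1)$. This follows from Ing et al. (2010, Theorem 1). Their distributional condition, which is Lin's Assumption 2, holds because unit-norm linear combinations of the $\epsilon_t$ have uniformly bounded densities (Rudelson and Vershynin, 2015).

**(F2)** The $L^j$ norm of a linear or centered quadratic form in the $\epsilon_t$ is at most a constant times the Euclidean norm of its coefficients (Whittle, 1960).

Call $\zeta_t=\sum_{i=0}^{t-1}\pi_i\epsilon_{t-i}$ *short-memory* if $\sum(i+1)|\pi_i|\le CK^C$. For short-memory $\zeta$ and $\tilde\zeta$, call the sequences $\zeta_t$ and $\zeta_t\tilde\zeta_t-\mathrm{Cov}(\zeta,\tilde\zeta)$ *centered*. By (F2), any $b$ consecutive terms of a centered sequence sum to $O_*(b^{1/2})$. Also, for $i\ge1$,

$$x_{i,t}=O_*(t^{i-1/2}),\qquad \sum_{j<t}x_{i,j}\zeta_j=O_*(t^i).$$

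The entries of $u_t$ are short-memory. So is $e_{k,t}/\sqrt{A_k}$ when $A_k>0$, because $|\mathbf a-\mathbf a(k-d)|\le C\sqrt{A_k}$ and $|a_i|\le C\sqrt{A_{d+i-1}}$. Martingale sums are bounded by Burkholder's inequality without further comment.

**Lemma 1.** Under Assumption 1 and either Assumption 2 or 3, the following hold.

(i) For $k\ge d$,
$$g_{k,t}=e_{k,t}-\xi_t-t^{-1}\sum_{j\le k-d}u_{j,t}U_{j,t}+O_*\big(t^{-1}+\sqrt{A_k/t}\big).$$

(ii) For $k<d$, $g_{k,t}=r_{k,t}+O_*(t^{d-k-1})$.

(iii) The sequences $\xi_t$, $U_{j,t}/t$ and $r_{k,t}$ have orders $t^{-1/2}$, $t^{-1/2}$ and $t^{d-k-1/2}$. Let $\phi_t$ be one of them or a product of two, with order $t^a$. For centered $\chi_t$, $\sum_t\chi_t\phi_t=O_*(\sum_tt^{a-1/4})$.

*Proof.* (i) The regressors of AR(k) are equivalent to $(u_{1,j},\dots,u_{k-d,j},X_{0,j}')$, and $y_{j+1}-\epsilon_{j+1}-e_{k,j}$ is a fixed linear combination of them. So $e_{k,t}-g_{k,t}$ is the forecast obtained by regressing $\epsilon^++e_k$ on them.

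Since $e_k$ is uncorrelated with $u_1,\dots,u_{k-d}$, it contributes $O_*(\sqrt{A_k/t})$ by (F1) and (F2). For the contribution of $\epsilon^+$, replace the stationary block of the matrix in (F1) by the identity and the off-diagonal blocks by zero. This changes the inverse by $O_*(t^{-1/2})$ and the forecast by $O_*(t^{-1})$.

(ii) Put $i=d-k$. The regressors are equivalent to $X_{i,j}$, and $y_{j+1}-x_{i,j+1}$ is the sum of its entries. Now use $x_{i,j+1}=x_{i,j}+x_{i-1,j+1}$, where the last term is $O_*(t^{i-1})$.

(iii) The orders follow from (F1) and (F2). Over $b\le t$ steps, each $x_{i,t}$ with $i\ge1$, and each time sum in (A.1), changes by its order times $O_*(\sqrt{b/t})$. Products and the inverses in (F1) inherit this property. Split the sum into blocks of length about $\sqrt t$ and freeze $\phi$ on each block. The frozen sum and the error are both $O_*(t^{a+1/4})$ per block. □

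Lemmas 2–5 are under Assumptions 1 and 2. Let $u_t^\circ$ contain the first $q$ entries of $u_t$. For $d\le k<p$ we have $e_{k,t}=h_k'u_t^\circ$, where $h_k'h_l=A_{k\vee l}$. The $h_k$ are linearly independent by Assumption 2.

Let $\mathbf B=(W,B')'$ be a standard Brownian motion of dimension $1+q$. Put $W_1=W$, $W_{i+1}(s)=\int_0^sW_i$, $F_i=(W_{i+1},\dots,W_d)'$ and $Q(s)=\int_0^sF_0F_0'$. With $i=d-k$, define

$$\Xi_0(s)=F_0'(s)Q(s)^{-1}\!\int_0^sF_0\,dW,\qquad R_k(s)=W_i(s)-F_i'(s)\Big(\int_0^sF_iF_i'\Big)^{-1}\!\int_0^sF_iW_i.\tag{A.2}$$

Differentiation in $s$ shows that

$$\int_0^sR_k^2=\min_\beta\int_0^s(W_i-\beta'F_i)^2.\tag{A.3}$$

Let $\Xi(s)=(\Xi_0(s),B(s)'/s)'$. Let $H(s)$ have one column for each $k_0\le k<p$, equal to $(R_k(s),0')'$ if $k<d$ and to $(0,h_k')'$ otherwise. Set

$$S(s)=\int_0^sH'H\,dt,\qquad Z(s)=\int_0^sH'(\Xi\,dt-d\mathbf B).$$

For the sample counterparts, let $\rho_k=n^{d-k}/A(1)$ for $k<d$ and $\rho_k=\sqrt n$ for $d\le k<p$. Put

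$$f_t=\big((g_{k,t}-g_{p,t})/\rho_k\big)_{k<p},\qquad o_t=(g_{l,t}-g_{p,t})_{l>p},$$

$$S_n=\sum_tf_tf_t',\qquad Z_n=-\sum_tf_t(\epsilon_{t+1}+g_{p,t}),\qquad G_n(v)=\sum_t\{(v'o_t)^2+2v'o_t(\epsilon_{t+1}+g_{p,t})\}.$$

Lemma 1 gives

$$f_{k,t}=O_*\big(t^{-1/2}(t/n)^{\nu_k}\big),\qquad g_{p,t}=O_*(t^{-1/2}),\qquad o_t=O_*(t^{-1/2}).\tag{A.4}$$

**Lemma 2.** (i) The vector $(Z_n,S_n,\sqrt nf_n,\sqrt ng_{p,n})$ is $O_*(1)$ and converges in law to $(Z(1),S(1),H(1)'\bar u,-\Xi(1)'\bar u)$. Here $\bar u$ is independent of $\mathbf B$ and $\mathrm E\bar u\bar u'=I$.

(ii) Let $\ell_n=\log(n/m_n)$. The coefficients of $G_n/\ell_n$ are $O_*(1)$ and converge in probability to those of the positive definite form $\sum_{k,l>p}v_kv_l(k\wedge l-p)$.

*Proof.* (i) The moment bound follows from (A.4). So does the fact that dates $t\le\eta n$ contribute $O_*(\eta^{1/2})$ to $Z_n$ and $S_n$. On the remaining dates, insert Lemma 1(i) and (ii). The remainders are negligible. By Lemma 1(iii), we may replace $u_t$ by $0$ and $u_tu_t'$ by $I$ in every sum that is not a martingale.

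The martingale functional central limit theorem gives

$$n^{-1/2}\sum_{j\le ns}(1,u_j^{\circ\prime})'\epsilon_{j+1}\Rightarrow\mathbf B(s),\qquad n^{1/2-i}x_{i,\lfloor ns\rfloor}\Rightarrow W_i(s)/A(1).$$

Adapted integrands that converge jointly with martingales of bounded variance have convergent stochastic integrals (Kurtz and Protter, 1991, Theorem 2.2). Together with continuous mapping, this identifies the limits on $[\eta,1]$. Now let $\eta\to0$.

Finally, $u_n^\circ$ depends, up to $o_p(1)$, only on the last $\sqrt n$ innovations. The normalized versions of $Z_n$, $S_n$, $r_{k,n}$, $\xi_n$ and $U_n$ change by $o_p(1)$ when stopped before those dates. Hence $(1,u_n^{\circ\prime})'$ has an independent limit $\bar u$.

(ii) The moment bound again follows from (A.4). We have $o_{l,t}=-t^{-1}\sum_{q<j\le l-d}u_{j,t}U_{j,t}+O_*(t^{-1})$. Thus $\sum_to_t\epsilon_{t+1}=O_*(\ell_n^{1/2})$, and $\sum_to_tg_{p,t}=o_p(1)$ by Lemma 1(iii). The same lemma reduces the quadratic part to the claim $\sum_tU_{j,t}^2/t^2=\ell_n+o_p(\ell_n)$. To see this, write

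$$U_{j,t}^2=t+O_*(t^{1/2})+2\sum_{i<t}U_{j,i}u_{j,i}\epsilon_{i+1}.$$

After division by $t^2$ and summation, the last term is a martingale sum with variance at most $C\sum_{i\le n}i/(i\vee m_n)^2=O(\ell_n)$. □

The next lemma supplies the negative moments needed for convergence of the MSPE. Its proof separates the forecast errors by their smoothness, in the spirit of Norris (1986).

**Lemma 3.** For every $j$ and all large $n$, $\Pr\{\lambda_{\min}(S_n)\le\eta\}\le C_j\eta^j$ for $1/n\le\eta\le1$.

*Proof.* It suffices to treat small $\eta$. For a unit vector $c$ and $n/2\le t\le n$, Lemma 1 gives

$$\sqrt n\,c'f_t=c_{(0)}'u_t^\circ+\sum_{i=1}^dc_{(i)}n^{1/2-i}r_{d-i,t}+c'O_*(n^{-1/2}).\tag{A.5}$$

Here $c_{(0)}=\sum_{k\ge d}c_kh_k$ and $c_{(i)}=A(1)c_{d-i}$, with absent coordinates set to zero. The sum $\sum_i|c_{(i)}|$ is bounded away from zero. Write $\nabla_bv_t=v_{t+b}-v_t$ and $\|v\|^2=n^{-1}\sum_{n/2\le t\le3n/4}v_t^2$.

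*Smooth parts.* Call a sequence of order $n^a$ *$i$-smooth* if its $l$th unit-lag difference is $O_*(n^{a-l})$ on $[n/2,n]$ for all $l\le i$. The sequence $x_i$ is $(i-1)$-smooth. Partial summation adds one degree of smoothness. Products preserve smoothness by the Leibniz rule, and so do the inverses in (F1). Hence $P_{i,t}[x_i]$ is $i$-smooth. It follows that $\nabla_b^i$ maps both $n^{1/2-i}(r_{d-i}-x_i)$ and $n^{1/2-l}r_{d-l}$, for $l>i$, to sequences that are $O_*((b/n)^i)$.

*Rough part.* For $ib<n/4$, let

$$Y_t=b^{1/2-i}\nabla_b^ix_{i,t}=b^{1/2-i}(1+L+\dots+L^{b-1})^iz_{t+ib}.$$

The covariance matrix of $(z_1,\dots,z_n)$ has eigenvalues bounded above and away from zero. Hence so is $\mathrm E\|Y\|^2$. As a quadratic form in the innovations, $\|Y\|^2$ has trace $O(1)$ and operator norm $O(b/n)$. By (F2), $\|Y\|^2-\mathrm E\|Y\|^2=O_*(\sqrt{b/n})$. Likewise, the sample Gram matrix of $\nabla_1u^\circ$ is within $O_*(n^{-1/2})$ of a positive definite matrix.

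*Choice of scales.* Put $\omega=4d+4$ and $\eta_i=\eta^{\omega^{-i}}$ for $0\le i\le d+1$. Apply to (A.5) first $\nabla_1$, and then $\nabla_b^i$ with $b=\lceil n\eta_i\rceil$ for $i=1,\dots,d$. By Markov's inequality, there is an event of probability $1-O(\eta^j)$, for every $j$, on which two things hold. The finitely many $O_*(1)$ factors involved are at most $1/\eta_{d+1}$, and the rough parts are bounded below.

On this event, every unit $c$ with $c'S_nc\le\eta$ satisfies

$$|c_{(0)}|\le\frac{C\eta_0^{1/2}}{\eta_{d+1}},\qquad |c_{(i)}|\,\eta_i^{i-1/2}\le\frac C{\eta_{d+1}}\Big(\eta^{1/2}+\sum_{l<i}|c_{(l)}|+\eta_i^i\Big).$$

Since $\eta_{i-1}^{1/2}/\eta_{d+1}\le\eta_i^{\omega/2-1}\le\eta_i^i$, induction gives $|c_{(i)}|\le C\eta_i^{1/2}/\eta_{d+1}\le C\eta_{d+1}$ for all $i$. For small $\eta$ this is impossible. □

By Lemmas 1–3 and Fatou's lemma, $H(1)$, $\Xi(1)$, $Z(1)$, $S(1)$ and $S(1)^{-1}$ have moments of all orders.

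For positive definite $S$, define $\Psi(Z,S)$ as follows. Under rules A and C, it maximizes $2c'Z-c'Sc$ over all $c$ and over $c\ge0$, respectively. Under rule B, it is the mean of the density on $c\ge0$ proportional to $\exp(c'Z-c'Sc/2)\prod c_k^{\alpha-1}$. In each case $\Psi$ is continuous.

**Lemma 4.** Let $\hat c=(\rho_k\hat w_k)_{k<p}$ and $\hat v=(\hat w_l)_{l>p}$. Then $\hat c=O_*(1)$, $\hat v\xrightarrow{p}0$ and $\hat c-\Psi(Z_n,S_n)\xrightarrow{p}0$.

*Proof.* Let $\Omega_n=\{\lambda_{\min}(S_n)>1/n,\ 1/2\le\check\sigma^2\le2\}$. We have $\check\sigma^2=1+O_*(n^{-1/2})$. By Lemma 3, $\Pr(\Omega_n^c)=O(n^{-j})$ for every $j$, and $S_n^{-1}1_{\Omega_n}=O_*(1)$. Since $|\hat c|\le Cn^{d+1}$ always, we may work on $\Omega_n$.

In the coordinates $(c,v)$, and up to an additive constant, $\mathrm{FV}_n$ equals

$$c'S_nc-2c'(Z_n-\Gamma_nv)+G_n(v),\qquad \Gamma_n=\sum_tf_to_t'=O_*(1).\tag{A.6}$$

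*Rules A and C.* The point $(0,\hat v)$ is feasible. Comparison with it gives $|\hat c|\le2\|S_n^{-1}\|\,|Z_n-\Gamma_n\hat v|=O_*(1)$. Comparison with $(0,0)$ then bounds $G_n(\hat v)$ above by $O_p(1)$, so $\hat v\xrightarrow{p}0$ by Lemma 2(ii). With probability tending to one, the constraint $\sum|w_k|\le M$ in rule A and the constraint $w_p\ge0$ in rule C are therefore slack. By convexity, $\hat c=\Psi(Z_n-\Gamma_n\hat v,S_n)$, and the claim follows.

*Rule B.* Put $\bar v=v/(1-\sum_{k<p}w_k)$. Under the prior, $c$ and $\bar v$ are independent. The law of $\bar v$ does not depend on $n$ and has $0$ in its support. The law of $c$ is proportional to

$$\pi_n(dc)=\prod_kc_k^{\alpha-1}\Big(1-\sum_kc_k/\rho_k\Big)^{\alpha(K-p+1)-1}dc\qquad\text{on }\Big\{c\ge0,\ \sum_kc_k/\rho_k<1\Big\}.$$

The last factor tends to one uniformly on compact sets. Integration along rays gives $\pi_n(|c|\le x)\le Cx^{\alpha(p-k_0)}$ for all $x$.

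Since $|v-\bar v|\le Cn^{-1/2}|c||\bar v|$, expression (A.6) equals $c'S_nc-2c'Z_n+E_n+G_n(\bar v)$, with $|E_n|\le\Theta|c||\bar v|$ and $\Theta=O_*(1)$. Enlarge $\Theta$ so that it also bounds $1$, $|Z_n|$, $\|S_n\|$ and $\|S_n^{-1}\|$.

Given $\bar v$, the posterior of $c$ is proportional to $e^{-\varphi(c)}\pi_n(dc)$, where $\varphi=(c'S_nc-2c'Z_n+E_n)/(2\check\sigma^2)$. We have $\varphi\le C\Theta$ on the unit ball, and $\varphi\ge|c|^2/(C\Theta)-C\Theta|c|$ everywhere. So for $|c|\ge C'\Theta^2$ the posterior density relative to $\pi_n$ is at most $Ce^{-|c|}$. This gives $|\hat c|\le C\Theta^2$.

The same bounds place $\int e^{-\varphi}d\pi_n$ between $e^{-C\Theta^3}$ and $e^{C\Theta^3}$ for every $\bar v$. Lemma 2(ii) then shows that the posterior of $\bar v$ concentrates at $0$ in probability. The bound on $E_n$ and the tail bound give $\hat c-\Psi(Z_n,S_n)\xrightarrow{p}0$. □

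**Lemma 5.** At $s=1$, $\mathrm E|\Xi|^2=d^2+p$. Moreover, $\mathrm E|\Xi-H\Psi(Z,S)|^2-\mathrm E|\Xi|^2$ equals $\kappa$, $\alpha\kappa$ and $\gamma+\delta$ under rules A, B and C, with $\gamma$ and $\delta$ as in Theorem 1.

*Proof.* Let $T_s=\mathrm{diag}(s^{\nu_k})$. Brownian scaling gives

$$(\Xi,H,Z,S)(s)\overset{d}{=}\big(s^{-1/2}\Xi,\ s^{-1/2}HT_s,\ T_sZ,\ T_sST_s\big)(1).\tag{A.7}$$

Also $\Psi(T_sZ,T_sST_s)=T_s^{-1}\Psi(Z,S)$.

Under rules A and C, let $V(Z,S)$ be the maximum that defines $\Psi$. Under rule B, let

$$V(Z,S)=2\log\int_{c\ge0}\exp(c'Z-c'Sc/2)\prod c_k^{\alpha-1}\,dc.$$

As in Lemma 4, $V$ and $\Psi$ are bounded by polynomials in $|Z|$, $\|S\|$ and $\|S^{-1}\|$. By (A.7), $\mathrm EV(Z(s),S(s))$ is constant in $s$ under rules A and C. Under rule B it is a constant minus $\alpha\kappa\log s$.

*Rules A and B.* Itô's formula gives

$$dV=\big\{|\Xi|^2-|\Xi-H\Psi|^2+\Lambda\big\}ds-2\Psi'H'd\mathbf B.\tag{A.8}$$

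Under rule A, $\Lambda=\mathrm{tr}(HS^{-1}H')=\frac d{ds}\log\det S$. Under rule B, $\Lambda=0$, because the posterior covariance in the second-order term cancels the one in the derivative with respect to $S$.

By (A.7), the mean of each drift term is $1/s$ times its mean at $s=1$. Integrate (A.8) over $[1,e]$ and take expectations. Under rule B the difference in the lemma is $\alpha\kappa$. Under rule A it is

$$\mathrm E\Lambda(1)=\mathrm E\log\det S(e)-\mathrm E\log\det S(1)=\kappa.$$

The same calculation with $(Z,S)$ replaced by $(\int F_0dW,Q)$ recovers the known identity $\mathrm E\Xi_0^2(1)=\mathrm E[F_0'Q^{-1}F_0](1)=d(d+1)$. Hence $\mathrm E|\Xi(1)|^2=d(d+1)+q=d^2+p$.

*Rule C.* The matrix $S$ is block diagonal, with one block for $k<d$ and one for $k\ge d$. So $\Psi$ splits, and the difference in the lemma is a sum of two terms. Call them $\gamma$ and $\delta$.

In the second block, $Z_k(1)=h_k'\tilde B$, where $\tilde B=-\int_0^1(1+\log s)\,dB(s)$. This vector is standard normal and independent of $B(1)$. The corresponding part of $H\Psi$ is the projection of $\tilde B$ on the cone generated by the $h_k$, which identifies $\delta$. The squared length of this projection is $\max_{c\ge0}(2c'Z-c'Sc)$. After normalizing the $h_k$, we have $|c|^2\le c'Sc\le\lambda_0|c|^2$ for $c\ge0$, since $S$ has nonnegative entries. The bounds on $\delta$ follow from $\mathrm E(Z_k)_+^2=1/2$.

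Now restrict $Z$, $S$, $H$ and $V$ to the first block. The function $V$ is continuously differentiable, with gradients $2\Psi$ in $Z$ and $-\Psi\Psi'$ in $S$. The map $Z\mapsto\Psi$ is piecewise linear. Its Jacobian is almost everywhere $(S_{JJ})^{-1}$ padded with zeros, where $J=\{k:\Psi_k>0\}$. As a quadratic form in $x$, this Jacobian is at most $x'S^{-1}x$, and at least $x_k^2/S_{kk}$ for each $k\in J$.

Mollify $V$ in $Z$, apply Itô's formula, take expectations over $[1,e]$, and remove the mollification. Dominated convergence and Fatou's lemma give, for each $k$,

$$\mathrm E\big[1(\Psi_k>0)R_k^2(1)/S_{kk}(1)\big]\le\gamma\le2\sum_{l=k_0}^{d-1}(d-l).\tag{A.9}$$

It remains to show that the left side is positive for some $k$. The variable $R_k(1)\det\int_0^1F_{d-k}F_{d-k}'$ is a nonzero element of a finite sum of Wiener chaoses. Such a variable is constant or has a density (Shigekawa, 1980), so $R_k(1)\ne0$ almost surely. Since $\Psi=0$ only if $Z\le0$, it suffices to prove $\Pr\{Z_k(1)>0\}>0$.

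Suppose not. By (A.7) and continuity, $Z_k(s)\le0$ for all $s$ almost surely. Given the path up to time 1, draw

$$\vartheta\sim N\Big(Q(1)^{-1}\int_0^1F_0\,dW,\ Q(1)^{-1}\Big),$$

and give $W$ the drift $\vartheta'F_0$ thereafter. The resulting law of $W$ is equivalent to Wiener measure on every finite horizon. Its density process $D$ satisfies $dD=D\,\Xi_0\,dW$ for $s\ge1$.

By Girsanov's theorem, $Z_k$ is a nonpositive continuous local martingale on $[1,\infty)$ under the new law. It therefore converges, so $\int_0^\infty R_k^2<\infty$. But with positive probability $\vartheta$ makes the linear equation for $F_0$ stable, and then $Q(s)/s$ has a positive definite limit. By (A.3), $\int_0^sR_k^2\ge\lambda_{\min}(Q(s))\to\infty$ on that event, a contradiction. □

**Proof of Theorem 1.** The statements about the weights follow from Lemma 4. The forecast error is $\epsilon_{n+1}+g_{p,n}+\hat c'f_n+\hat v'o_n$, and $\epsilon_{n+1}$ is independent of the other terms. By Lemmas 2 and 4,

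$$\sqrt n\,(g_{p,n}+\hat c'f_n+\hat v'o_n)\Rightarrow\{H(1)\Psi(Z(1),S(1))-\Xi(1)\}'\bar u.$$

The left side is bounded in $L^4$. Its second moment therefore converges to $\mathrm E|\Xi-H\Psi|^2$, which Lemma 5 evaluates. □

**Proof of Corollary 1.** Apply Theorem 1 with $k_0=1$ and with $k_0=d$. Both weight vectors converge to the vertex for AR(d). This vertex minimizes (2.2), because every $A_k$ is zero. The two limits in (3.1) are $d^2+d+\gamma$ and $d^2+d$. □

**Proof of Theorem 2.** Write $k^*=k_n^*$, so that $k^*\sim\log n/\log\theta^{-2}$. The vertex for AR($k^*$) shows that $n\min L_n^d\le(1+o(1))k^*$. We may therefore work on the event $nL_n^d(\hat{\mathbf w})\le C_0k^*$, where $C_0$ exceeds the claimed bound. Every term of (2.2) is nonnegative, so on this event

$$\hat w_l\sqrt{nA_l}\le\sqrt{C_0k^*}\qquad\text{for all }l.\tag{A.10}$$

In particular, variables of order $O_*(1+\sqrt{nA_l})$ have a $\hat{\mathbf w}$-weighted average that is $O_*(1)$.

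Fix $0<\eta<1/4$ and let $J=\{k:\eta k^*\le k\le(1-\eta)k^*\}$. For large $n$, $nA_k\ge n^{\eta/2}$ whenever $k\le(1-\eta)k^*$. Write $\langle a,b\rangle=\sum_ta_tb_t$, $\bar g=\sum_l\hat w_lg_l$ and $\hat e_k=e_k/\sqrt{nA_k}$.

*First-order condition.* By Lemma 1, $g_{l,t}-e_{l,t}=O_*(t^{-1/2})$. So $g_l-e_l$ has norm $O_*(1)$, and its inner product with $\epsilon^+$ is $O_*(1)$. By (A.10), the same holds for $\bar g$. Moving weight toward AR(k) cannot lower $\mathrm{FV}_n$, which means $\langle\epsilon^++\bar g,\,g_k-\bar g\rangle\ge0$. Hence

$$\langle\epsilon^++\bar g,\hat e_k\rangle\ge-O_*(n^{-\eta/4}),\qquad k\in J.\tag{A.11}$$

*Evaluation of the inner product.* Insert Lemma 1(i) in $\langle g_l,\hat e_k\rangle$. By (F2),

$$\langle e_l,\hat e_k\rangle=(n-m_n)A_{k\vee l}/\sqrt{nA_k}+O_*(\sqrt{A_l}).$$

By Lemma 1(iii), $\langle\xi,\hat e_k\rangle=O_*(n^{-1/4})$. With an error of the same order, each $u_{j,t}e_{k,t}$ may be replaced by its covariance. Also

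$$\sum_{j\le l-d}\mathrm{Cov}(u_j,e_k)\,U_{j,t}=\sum_{i<t}(e_{k,i}-e_{k\vee l,i})\epsilon_{i+1},$$

and the part involving $e_{k\vee l}$ contributes $O_*(\sqrt{A_l/A_k})$ to the inner product. Collecting terms,

$$\langle\epsilon^++g_l,\hat e_k\rangle=\Big(1-\frac{m_n}n\Big)\frac{\sqrt n\,A_{k\vee l}}{\sqrt{A_k}}-Y_k+O_*\big(n^{-\eta/4}(1+\sqrt{nA_l})\big),$$

where

$$Y_k=-\sum_{i=K}^{n-1}\omega_i\hat e_{k,i}\epsilon_{i+1},\qquad \omega_i=1(i\ge m_n)-\sum_{t=(i+1)\vee m_n}^{n-1}t^{-1}.$$

Put $\beta_k=\sqrt n\sum_l\hat w_lA_{k\vee l}/\sqrt{A_k}\ge0$. Averaging over $l$ and using (A.11) gives

$$(1-m_n/n)\beta_k\ge(Y_k)_+-o_p(1)\qquad\text{uniformly in }k\in J.\tag{A.12}$$

*Law of large numbers.* We have

$$n^{-1}\sum_i\omega_i^2\to\tau\log^2\tau+\int_\tau^1(1+\log s)^2ds=1-\tau.$$

By (F2) and summation by parts, the predictable covariation of $Y_k$ and $Y_l$ is $(1-\tau)(A_{k\vee l}/A_{k\wedge l})^{1/2}+o_p(1)$. The summands are $O_*(n^{-1/2})$, so Lyapunov's condition holds. Along any sequences $k,l\in J$ with $|k-l|\to\infty$, the pair $(Y_k,Y_l)$ therefore converges to two independent $N(0,1-\tau)$ variables.

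Apply Chebyshev's inequality to the average of $\min\{(Y_k)_+^2,T\}$ over $J$, and then let $T\to\infty$. With (A.12), this yields

$$|J|^{-1}\sum_{k\in J}\beta_k^2\ge\frac1{2(1-\tau)}-o_p(1).$$

*Conclusion.* Treating $\hat{\mathbf w}$ as fixed, $\beta_k$ is the covariance of $\sqrt n\sum_l\hat w_le_l$ with $e_k/\sqrt{A_k}$. The correlation matrix of $(e_k)_{k\in J}$ has row sums, and hence norm, at most $\lambda+o(1)$. Therefore

$$\sum_{k\in J}\beta_k^2\le(\lambda+o(1))\,n\sum_{k,l}\hat w_k\hat w_lA_{k\vee l}.$$

By (A.10), the total weight on orders up to $(1-\eta)k^*$ tends to zero. Substituting both facts in (2.2),

$$\frac{nL_n^d(\hat{\mathbf w})}{k^*}\ge1-\eta+\frac{1-2\eta}{2(1-\tau)\lambda}-o_p(1).$$

Since $\eta$ is arbitrary, the theorem follows. □

**Proof of Theorem 3.** For $k_0\le j<K$, put $T_j=\sum_{k\le j}w_k$ and $D_j=\mathrm{RSS}_j-\mathrm{RSS}_{j+1}$. Because the models are nested,

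$$\mathrm{RSS}(\mathbf w)=\mathrm{RSS}_K+\sum_jD_jT_j^2,\qquad \bar k=K-\sum_jT_j.$$

By its first-order conditions, $\tilde{\mathbf w}$ also minimizes the convex function

$$\sum_j(D_jT_j^2-2\mu T_j)\qquad\text{over }0\le T_{k_0}\le\dots\le T_{K-1}\le1.\tag{A.13}$$

For the three criteria, $\mu$ equals $\mathrm{RSS}(\tilde{\mathbf w})/(N+2\bar k)$, $\mathrm{RSS}(\tilde{\mathbf w})/N$ and $\check\sigma^2$, respectively.

(i) Here $\mu>0$. If $T_{k_0}=0$, a small common increase of all the zero coordinates lowers (A.13), a contradiction.

(ii) Comparison with AR($K$) gives $\mathrm{RSS}(\tilde{\mathbf w})/\mathrm{RSS}_K=1+O(1/N)$, so $\mu\xrightarrow{p}1$. The argument for Lemma 1(ii), together with (A.3), gives

$$n^{-2(d-j)}\mathrm{RSS}_j\Rightarrow A(1)^{-2}\int_0^1R_j^2>0\qquad(j<d),$$

while $\mathrm{RSS}_d=O_p(n)$. So with probability tending to one, the unconstrained minimizers $\mu/D_j$, $j<d$, increase in $j$ and lie below $\min\{1,\min_{j\ge d}\mu/D_j\}$.

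The problem in the coordinates $j\ge d$ alone has a solution bounded below by this last minimum. The two solutions are thus jointly feasible, and $T_j=\mu/D_j$ for $j<d$. Since $\tilde w_k=T_k-T_{k-1}$, with $T_{k_0-1}=0$, the limit follows. □
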